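# Sharp limits of smooth Lyapunov criteria on finite-time stabilization by white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much white noise can contribute to the finite-time stability of an autonomous Itô system that has a $C^2$ Lyapunov function. Suppose that the inward speed of the drift is at most $\lambda|x|^k$ near the origin, with $0<k\le1$. We prove that, for every continuous diffusion coefficient, the mean settling time is at least $(1-o(1))|x_0|^{1-k}/((1+k)\lambda)$ along a sequence of initial states tending to zero. The constant is optimal in every dimension $n\ge2$. Consequently, no choice of noise lets the generalized criteria of Yu, Yin and Khoo apply to a Lipschitz drift. For $n\ge2$, a system with a linear drift and a $C^2$ Lyapunov function can nevertheless be finite-time stable. For a class of drifts containing all homogeneous ones of positive degree, we give a necessary and sufficient condition for the criteria to apply with some noise. Some unstable drifts satisfy this condition.

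**Keywords:** Finite-time stability; Settling time; Lower bound; Stabilization by noise; Stochastic nonlinear systems.

## 1. Introduction

Lyapunov functions are the main tool for studying the stability of stochastic differential equations [9]. When the equilibrium must be reached in finite time, they are also the main source of estimates for that time.

The deterministic theory of Bhat and Bernstein [2] was carried over to Itô systems in [3] and [4], through the inequality $\mathcal LV\le-cV^\gamma$ with $0<\gamma<1$. Yu, Yin and Khoo [1] weakened this inequality by a term involving the diffusion coefficient, and allowed two Lyapunov functions instead of one. Their criteria apply even when $\mathcal LV\equiv0$, which they interpret as a stabilizing effect of the noise. Time-varying versions followed in [6] and [7]. Peng and Zhou [8] later showed that noise alone can drive a system with a Lipschitz drift to the origin in finite time. Their proof uses a function that is not differentiable at the origin.

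These works bound the settling time from above. The instability theorems in [4] and [7] go in the other direction, but they assume an upper bound on the noise. We know of no earlier result that limits what arbitrary noise can achieve under the smoothness hypothesis of [1].

This paper finds that limit. There are three main contributions.

1. If $x^Tf(x)\ge-\lambda|x|^{1+k}$ near the origin and a $C^2$ Lyapunov function exists, then
$$\limsup_{x_0\to0}\frac{\mathrm E\tau_{x_0}}{|x_0|^{1-k}}\ge\frac1{(1+k)\lambda}$$
for every continuous diffusion coefficient (Theorem 1). The case $k=1$ excludes all Lipschitz drifts from the criteria of [1].
2. For $n\ge2$ and each $k\in(0,1]$, the constant is optimal (Theorem 2). For $k<1$, it is approached by the settling-time estimate of [1] itself. For $k=1$, the nearly extremal systems have linear drift.
3. A homogeneous drift of degree $k\in(0,1)$ satisfies the criteria of [1] for some noise if and only if it points strictly inward at the vertices of some polytope around the origin. Theorem 4 proves this for a wider class of drifts.

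Section 2 contains the preliminaries. Section 3 proves the lower bound and its sharpness, and Section 4 compares them with earlier results. Section 5 gives the polytope criterion. Examples are presented in Section 6, and Section 7 concludes.

**Notations:** $|x|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. $\nabla V$ is the gradient, written as a row, and $\nabla^2V$ is the Hessian. We write $s\wedge t=\min\{s,t\}$ and $s_+=\max\{s,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Homogeneous means positively homogeneous.

## 2. Preliminary results

Consider the system
$$dx=f(x)dt+g(x)dB(t),\qquad x(0)=x_0\in\mathrm R^n.\tag{1}$$
Here $B$ is a standard Brownian motion of any finite dimension, and $f,g$ are continuous with $f(0)=0$ and $g(0)=0$. Solutions are weak solutions and need not be unique. The generator is
$$\mathcal LV=\nabla Vf+\tfrac12\mathrm{Tr}\{g^T\nabla^2Vg\}.$$
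For a given solution, put
$$\tau_{x_0}=\inf\{t:x(t)=0\},\qquad\sigma_\rho=\inf\{t:|x(t)|\ge\rho\}.$$

As in [1], system (1) is *stochastically finite-time stable* if solutions exist from every initial state, the origin is stable in probability, and every solution almost surely reaches the origin in finite time and stays there.

**Definition 1:** A *Lyapunov function* of (1) is a positive definite, radially unbounded function $U\in C^2(\mathrm R^n)$ with $\mathcal LU\le0$. It has *order* $p\ge2$ if $U(x)=O(|x|^p)$ as $x\to0$.

**Remark 1:** By Taylor's formula, every Lyapunov function has order $2$. No lower bound on $U$ near the origin is assumed, so $U$ may vanish at very different rates in different directions.

**Lemma 1 [1], [5]:** Suppose that (1) has a Lyapunov function. Then solutions exist from every initial state and do not explode, and the origin is stable in probability and absorbing. Suppose also that $T\ge0$ is $C^2$ and satisfies $\mathcal LT\le-1$ on $\mathrm R^n\setminus\{0\}$. Then (1) is stochastically finite-time stable, and $\mathrm E\tau_{x_0}\le T(x_0)$ for $x_0\ne0$.

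The first assertion is contained in [5, Lemma 2.1] and the proof of [1, Theorem 1]. For the second, Itô's formula bounds the mean exit time from $\{1/j<|x|<j\}$ by $T(x_0)$, and these exit times increase to $\tau_{x_0}$.

## 3. Sharp lower bound on the stochastic settling time

In this section we fix $0<k\le1$, $\lambda>0$ and $p\ge2$, and set
$$C_*=\frac{p-1}{(p-1+k)\lambda}.$$
The only assumption on the drift is that, for some $r>0$,
$$x^Tf(x)\ge-\lambda|x|^{1+k}\qquad\text{for }|x|\le r.\tag{2}$$

**Theorem 1:** Suppose that (2) holds and that (1) has a Lyapunov function of order $p$. Then there are nonzero points $z_j\to0$ such that, for any solutions starting from them,
$$\liminf_{j\to\infty}\frac{\mathrm E\tau_{z_j}}{|z_j|^{1-k}}\ge C_*.\tag{3}$$
If $k=1$, then in addition
$$\liminf_{j\to\infty}\mathrm P(\tau_{z_j}>t)\ge e^{-p\lambda t/(p-1)}\qquad\text{for all }t\ge0.\tag{4}$$

**Theorem 2:** Let $n\ge2$ and $0<\varepsilon<\lambda$. There exist a diagonal matrix $A$ with diagonal entries in $[-\lambda,-\lambda+\varepsilon]$, and a compactly supported continuous $g$ that vanishes at the origin and is smooth elsewhere, with the following properties.

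(i) System (1) with $f(x)=|x|^{k-1}Ax$ has a Lyapunov function of order $p$.

(ii) There is a smooth positive function $T$ on $\mathrm R^n\setminus\{0\}$ with $\mathcal LT\le-1$ and
$$\limsup_{x\to0}\frac{T(x)}{|x|^{1-k}}\le C_*+\varepsilon.$$

(iii) If $k<1$, then $T^j$, extended by zero at the origin, is in $C^2(\mathrm R^n)$ for all large $j$.

In particular, this system satisfies (2) and is stochastically finite-time stable, and the constant in (3) cannot be increased.

The proof of Theorem 1 rests on the following lemma. It finds initial states at which an arbitrary Lyapunov function controls a moment with constant exactly one. The use of contact points is in the spirit of the convex envelope method [12].

**Lemma 2:** Let $U$ be a Lyapunov function of order $p$, and let $1<q<p$. There are points $z\ne0$, arbitrarily close to the origin, such that
$$\mathrm E|x(S)|^q\le|z|^q\tag{5}$$
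for every solution starting from $z$ and every almost surely finite stopping time $S\le\sigma_r$.

**Proof:** For $\epsilon>0$, let $z$ maximize $|x|^q/(U(x)+\epsilon)$ on $|x|\le r$, and let $\Lambda$ be the maximum. Clearly $z\ne0$. Testing at $|x|=\epsilon^{1/p}$ gives $\Lambda\ge c\epsilon^{q/p-1}$, which tends to infinity as $\epsilon\to0$. Hence $U(z)\le r^q/\Lambda\to0$, and so $z\to0$.

Since $U(x(t\wedge\sigma_r))$ is a bounded supermartingale,
$$\mathrm E|x(S)|^q\le\Lambda\,\mathrm E[U(x(S))+\epsilon]\le\Lambda(U(z)+\epsilon)=|z|^q.\qquad\blacksquare$$

**Proof of Theorem 1:** Take $q$ and $z$ as in Lemma 2, and write $\delta=|z|<r$ and $\tau=\tau_z$. The norm is convex, so (2) gives
$$\mathcal L|x|\ge-\lambda|x|^k\qquad\text{for }0<|x|\le r.\tag{6}$$

For (3), we may assume that $\mathrm E\tau<\infty$. Let $\delta<\rho<r$ and $S=\tau\wedge\sigma_\rho$. The variable $|x(S)|$ takes only the values $0$ and $\rho$, so (5) gives $\mathrm E|x(S)|\le\delta^q\rho^{1-q}$. Apply Itô's formula to $|x|$, stopping also on a small sphere whose radius then tends to zero. By (6),
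$$\lambda\,\mathrm E\int_0^{\tau\wedge\sigma_\rho}|x(t)|^kdt\ge\delta-\delta^q\rho^{1-q}.\tag{7}$$

Multiply (7) by $k\rho^{-k-1}$ and integrate over $\rho\in(\delta,r)$. If $t<\sigma_\rho$, then $\rho>|x(t)|$, and $\int_{|x(t)|}^\infty k\rho^{-k-1}d\rho=|x(t)|^{-k}$. Fubini's theorem therefore yields
$$\lambda\,\mathrm E\tau\ge\delta^{1-k}\int_1^{r/\delta}ks^{-k-1}(1-s^{1-q})\,ds.\tag{8}$$
As $\delta\to0$, the integral tends to $(q-1)/(q-1+k)$.

Now let $k=1$, and put $X=x(t\wedge\tau\wedge\sigma_r)$. By (6), the process $e^{\lambda t}|x(t)|$ stopped at $\tau\wedge\sigma_r$ is a submartingale. Together with Hölder's inequality and (5), this gives
$$e^{-\lambda t}\delta\le\mathrm E|X|\le\delta\,\mathrm P(X\ne0)^{1-1/q}.$$
Also $\mathrm P(|X|=r)\le(\delta/r)^q$ by (5). Hence
$$\mathrm P(\tau>t)\ge e^{-q\lambda t/(q-1)}-(\delta/r)^q.\tag{9}$$

Choose $q_j\uparrow p$, and for each $q_j$ choose a sufficiently small point $z_j$ from Lemma 2. Then (8) gives (3), and (9) gives (4). $\blacksquare$

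**Remark 2:** In the construction below, the noise is switched off in a thin layer near a cusp $|y|=|x_1|^q$. Elsewhere it is fast, and it either returns the state to the layer or carries it to the origin. Outside the cusp, the noise acts along rounded V-shaped curves. This is a smooth analogue of the local-time martingales in Vallois's solution of the Skorokhod embedding problem [13]. No result of [13] is used.

**Proof of Theorem 2:** By rescaling time, we may take $\lambda=1$.

**Step 1. Parameters and coordinates.** Fix $a\in(0,1)$, which will be taken close to $1$. Choose an integer $N$ so large that $\nu=1/N$ satisfies
$$2\nu<ka(1-a).\tag{10}$$
Put
$$\alpha=\frac p{a^2},\qquad m=\frac a{\alpha-a}<1,\qquad q=1+\frac\nu a.$$
By (10), we have $1+\nu<q<1/a$, and so $a\alpha>pq$. Write $x=(x_1,y)$ with $y\in\mathrm R^{n-1}$, and define
$$Ax=(-x_1,\,-(1-m\nu)y).$$

For $x\ne0$, let $R$ be the unique positive root of
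$$R^2=x_1^2+(|y|/R)^{2N}.$$
By the implicit function theorem, $R$ is smooth. It is multiplied by $s$ under the dilation $(x_1,y)\mapsto(sx_1,s^{1+\nu}y)$. Set
$$\ell=(|y|/R)^N,\qquad\kappa=\frac{\ell^2}{R^2}\in[0,1],\qquad w=\frac{|y|^2}{R^{2q}}=\Big(\frac{\ell^a}R\Big)^{2\nu/a}.$$
Thus $R^2=x_1^2+\ell^2$ and $|y|=\ell^\nu R$. The functions $w$ and $\ell^{2\nu}=R^{2q-2}w$ are smooth off the origin. Moreover,
$$|x|^2=R^2(1-\kappa+\ell^{2\nu}),\qquad\text{so}\quad R^{1+\nu}\le|x|\le(1+o(1))R\quad\text{as }x\to0.\tag{11}$$
On $\{w\le2\}$ we have $\ell=O(R^{1/a})$, so $\kappa\to0$ there as $x\to0$.

Let $D$ denote differentiation along the field $Ax$. Differentiating the identities $R^2=x_1^2+\ell^2$ and $|y|=\ell^\nu R$ gives, for $y\ne0$,
$$\frac{D\ell}\ell=\frac{m\nu-\kappa}{\nu+\kappa}\in[-1,m],\qquad\frac{DR}R=-1+\nu\Big(m-\frac{D\ell}\ell\Big)\in[-1,-1+2\nu].\tag{12}$$
Estimates derived from (12) extend to $y=0$ by continuity.

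Put $\xi=(1,x_1y/R^2)$ and $\mathcal DG=\xi^T\nabla^2G\,\xi$. We claim that, for $y\neq0$ and all real $s,t$,
$$R^2\mathcal D(R^s\ell^t)=-R^s\ell^t\Big[s(1-s)(1-\kappa)+\frac{(t-s\nu)\kappa}{\nu+\kappa}\Big].\tag{13}$$
To see this, fix the direction of $y$ and use $(x_1,\ell)$ as coordinates on the resulting half-plane. There $|y|=h(x_1,\ell)=\ell^\nu(x_1^2+\ell^2)^{1/2}$ and $\xi=(1,\partial_1h)$. The chain rule gives
$$\mathcal D=\partial_1^2-\frac{\partial_1^2h}{\partial_\ell h}\,\partial_\ell=\partial_1^2-\frac{\kappa}{R^2(\nu+\kappa)}\,\ell\partial_\ell.$$
Now (13) follows from
$$R^2\partial_1^2R^s=R^s[s(s-1)(1-\kappa)+s\kappa],\qquad\ell\partial_\ell(R^s\ell^t)=(s\kappa+t)R^s\ell^t.$$

**Step 2. Two functions.** Put
$$b_1=\frac{a(\alpha-a)}{2\nu},\qquad b_2=\frac{a^2k}{2\nu},\qquad\theta_0=\frac{a^{-2}}{1-k+ak(1+am)}.$$
For a small $\eta\in(0,1/4)$, choose a smooth positive function $\theta$ on $[0,\infty)$ with $\theta'<0$ such that:

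- $\theta$ is concave on $[0,1+\eta]$, and $\theta(0)\le\theta_0/a$;
- $\theta(w)=\theta_0w^{-b_2}$ for $w\ge1+2\eta$;
- $\theta\ge a\theta_0$ and $-w\theta'\ge ab_2\theta_0$ on $[1,1+3\eta]$.

Such a function is obtained by prescribing $-\theta'$. Take it positive and nondecreasing on $[0,1+\eta]$, at most $\eta$ on $[0,1-\eta]$, and equal to $b_2\theta_0$ on $[1,1+\eta]$. On $[1+\eta,1+2\eta]$, interpolate between $b_2\theta_0$ and $b_2\theta_0w^{-b_2-1}$. All the inequalities hold once $\eta$ is small.

Similarly, by prescribing $w\Phi'/\Phi$, choose a smooth positive function $\Phi$ that equals $3-w$ on $[0,1+\eta]$, is a multiple of $w^{b_1}$ on $[1+2\eta,\infty)$, and satisfies $-1\le w\Phi'/\Phi\le b_1$. Define
$$U=R^\alpha\Phi(w),\qquad H=R^{1-k}\big(\theta(w)+\ell^{2\nu}\big).$$
For $w\ge1+2\eta$, these functions are
$$U=cR^a\ell^{a(\alpha-a)},\qquad H=\theta_0R^{1-k+ak}\ell^{-a^2k}+R^{1-k}\ell^{2\nu}.\tag{14}$$

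By homogeneity, the derivatives of $\log R$ of order $i$ are $O(R^{-i(1+\nu)})$ near the origin. On $\{w\le2\}$, those of $w$ are therefore $O(R^{-iq})$. On $\{w\ge2\}$, each term in (14) is a product of powers of $R$ and $|y|$, and $|y|\ge R^q$. In both regions,
$$\nabla^iU=O(UR^{-iq}),\qquad\nabla^iH=O(HR^{-iq}),\qquad i=1,2.\tag{15}$$

Since $\ell\le R$, we also have $U=O(R^{a\alpha})$. Recall that $a\alpha>pq\ge2q$. By (11) and (15), $U$ extends by zero to a $C^2$ function with $U=O(|x|^p)$. It is positive definite and radially unbounded because $U\ge cR^\alpha$.

**Step 3. The effect of the drift.** Let $u=(2\nu/a)w\Phi'/\Phi$, so that $-2\nu/a\le u\le\alpha-a$. Then
$$\frac{DU}U=(\alpha-u)\frac{DR}R+au\frac{D\ell}\ell.$$
By (12), this is at most $-a(1-2\nu)+a^2$ when $u\ge0$, and at most $-\alpha(1-2\nu)+2\nu$ when $u<0$. Both numbers are negative by (10). Hence
$$DU\le-cU\quad\text{on }\mathrm R^n.\tag{16}$$

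The functions $\theta$ and $w\theta'$ are bounded, so (12) also gives $DH=O(R^{1-k})$ near the origin. In the layer $1\le w\le1+3\eta$ we have $\kappa\to0$ as $x\to0$. There $DR/R\to-1$ and $Dw/w\to2\nu(1+am)/a$. Consequently, in this layer,
$$\frac{DH}{R^{1-k}}\le-a\theta_0\big[1-k+ak(1+am)\big]+o(1)=-\frac1a+o(1).\tag{17}$$

**Step 4. The effect of the noise.** First let $w\le1+\eta$, and let $\Delta_y$ be the Laplacian in $y$. Since $q>1+\nu$, we have $R^{iq}\nabla^i\log R\to0$ for $i=1,2$. Thus, for fixed $s$ and smooth $G$,
$$R^{2q}\Delta_y(R^sG(w))=R^s\big[2(n-1)G'(w)+4wG''(w)+o(1)\big].$$
Apply this to $U$ and to the two terms of $H$, recalling that $\ell^{2\nu}=R^{2q-2}w$. Near the origin we obtain
$$\Delta_yU\le0,\qquad R^{2q}\Delta_yH\le-cR^{1-k}\qquad(w\le1+\eta).\tag{18}$$

Next let $w\ge1+2\eta$, and apply (13) to (14). This gives $\mathcal DU\le0$. It also shows that the second term of $H$ contributes at most $-\nu R^{1-k}\ell^{2\nu}\kappa/(\nu+\kappa)$ to $R^2\mathcal DH$.

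For the first term of $H$, the exponent $s=1-k+ak$ lies in $(0,1)$. So there is $\kappa_0>0$ such that the bracket in (13) is at least $s(1-s)/2$ for $\kappa\le\kappa_0$. There are two cases.

- If $\kappa\le\kappa_0$, the first term contributes at most $-cR^{1-k+ka(1-a)}$, because $\ell\le R$.
- If $\kappa\ge\kappa_0$, then $\ell$ is comparable to $R$. The first contribution is $O(R^{1-k+ka(1-a)})$, and the second is at most $-cR^{1-k+2\nu}$. The second dominates by (10).

Since $2\nu<ka(1-a)\le1/4$, near the origin we have
$$\mathcal DU\le0,\qquad R^2\mathcal DH\le-cR^{1-k+1/4}\qquad(w\ge1+2\eta).\tag{19}$$

**Step 5. The system.** Choose smooth cutoff functions $\chi_1(w)$ and $\chi_2(w)$ as follows. The first equals $1$ for $w\le1$ and $0$ for $w\ge1+\eta$. The second equals $0$ for $w\le1+2\eta$ and $1$ for $w\ge1+3\eta$. Let $\zeta(x)\in[0,1]$ be smooth, equal to $1$ near the origin, and supported in a ball where (18) and (19) hold. Define
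$$g=\sqrt2\,\zeta\,|x|^{(k-1)/2}R^{-1/4}\big[\chi_2R\xi,\ \chi_1R^qe_2,\ \dots,\ \chi_1R^qe_n\big].$$
The field $\xi$ is bounded near the origin, so (11) gives $g=O(R^{3/4-(1+\nu)/2})\to0$. The generator is
$$\mathcal L=|x|^{k-1}\Big[D+\zeta^2R^{-1/2}\big(\chi_1^2R^{2q}\Delta_y+\chi_2^2R^2\mathcal D\big)\Big].$$
By (16), (18) and (19), we have $\mathcal LU\le-c|x|^{k-1}U$. This proves (i).

Near the origin, $|x|^{1-k}\mathcal LH$ is at most $R^{1-k}(C-cR^{-1/4})$ when $w\le1$ or $w\ge1+3\eta$. In the remaining layer the noise terms are nonpositive, so (17) bounds it by $R^{1-k}(-1/a+o(1))$. By (11), $\mathcal LH\le-1$ in a punctured neighbourhood of the origin.

Outside that neighbourhood, $\mathcal L(\zeta H)$ is bounded. The function $|x|^{k-1}U$ is bounded away from zero there, since $U\ge c|x|^{\alpha/(1+\nu)}$ for large $|x|$. Hence, for a large constant $C_1$,
$$T=\zeta H+C_1U$$
satisfies $\mathcal LT\le-1$ on $\mathrm R^n\setminus\{0\}$.

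It remains to estimate $T$. Fix $\kappa_1\in(0,1)$. Where $\kappa\le\kappa_1$, (11) gives
$$H/|x|^{1-k}\le(\theta(0)+o(1))(1-\kappa_1)^{-1/2}.$$
Where $\kappa\ge\kappa_1$, (10), (11) and (14) give $H=O(R^{1-k+2\nu})=o(|x|^{1-k})$. Letting $\kappa_1\to0$, we find
$$\limsup_{x\to0}\frac{T(x)}{|x|^{1-k}}\le\theta(0)\le\frac{a^{-3}}{1-k+ak(1+am)}.$$
As $a\to1$, we have $m\to1/(p-1)$ and $\nu\to0$. The right side then tends to $C_*$, and $A\to-I$. This proves (ii).

Finally, (15) gives $\nabla^i(T^j)=O(R^{j(1-k)-iq})$ for $i\le2$, which proves (iii). $\blacksquare$

## 4. Comparisons with the existing results

We first recall the most general criterion of [1]. Call a function $K$ *admissible* if it is positive, nondecreasing and $C^1$ on $(0,\infty)$, and $\int_0^1ds/K(s)<\infty$.

**Theorem 3 [1, Theorem 3]:** Suppose that (1) has a Lyapunov function $U$. Suppose also that there are a positive definite $V\in C^2(\mathrm R^n)$, an admissible $K$ and a constant $c_0>0$ such that
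$$K(V)\,[c_0K(V)+\mathcal LV]\le\tfrac12K'(V)\,|\nabla Vg|^2\qquad\text{for }x\ne0.\tag{20}$$
Then (1) is stochastically finite-time stable, and $\mathrm E\tau_{x_0}\le F(x_0)/c_0$, where $F=\int_0^Vds/K(s)$.

Condition (20) is equivalent to $\mathcal LF\le-c_0$. The choice $U=V$ gives [1, Theorem 1], which contains the classical criterion of [4].

**Corollary 1:** Suppose that $x^Tf(x)\ge-\lambda|x|^2$ near the origin, as holds for any locally Lipschitz drift.

(i) There is no continuous $g$ for which the hypotheses of Theorem 3 hold.

(ii) If $n=1$ and (1) has a Lyapunov function, then (1) is not stochastically finite-time stable.

**Proof:** Theorem 3 would give $\mathrm E\tau_{x_0}\to0$ as $x_0\to0$. This contradicts (3) with $k=1$, and proves (i).

For (ii), after taking a subsequence and reflecting if necessary, we may assume that $1>z_j\downarrow0$. Suppose that a solution starting from $1$ has an almost surely finite settling time $\tau$. Its hitting times $S_j$ of $z_j$ increase to $\tau$, so $\mathrm P(\tau-S_j>1)\to0$. But $x(S_j+\cdot)$ is a weak solution starting from $z_j$, which contradicts (4). $\blacksquare$

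**Corollary 2:** Let $n\ge2$ and $0<k<1$. Over all systems satisfying (2), and all $U,V,K,c_0$ as in Theorem 3,
$$\inf\ \limsup_{x\to0}\frac{F(x)}{c_0|x|^{1-k}}=\frac1{(1+k)\lambda}.$$

**Proof:** The lower bound is Theorem 1 with $p=2$. For the upper bound, take the system of Theorem 2 with $V=T^j$, $K(s)=s^{1-1/j}$ and $c_0=j$. Then $F/c_0=T$. $\blacksquare$

These results relate to earlier work in three ways.

**(I)** Without noise, the shortest settling time allowed by (2) is $|x_0|^{1-k}/((1-k)\lambda)$ for $k<1$ and small $x_0$. If a Lyapunov function exists, noise can therefore reduce the worst-case constant by at most the factor $(1+k)/(1-k)$. This factor is optimal for $n\ge2$. Theorem 1 concerns the true settling time, so no further weakening of (20) can improve it.

**(II)** Differentiability at the origin is a real restriction. Its role in stabilization by noise is classical [9], and Theorem 1 gives its exact cost in settling time. For instance, the closed-loop systems of [8] have Lipschitz drifts and mean settling times that tend to zero with $x_0$. They therefore have no Lyapunov function in the sense of Definition 1.

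**(III)** The instability theorems of [4] and [7] bound $|\nabla Vg|^2$ by a multiple of $V^2$. Corollary 1(ii) needs no such bound. Theorem 2 with $k=1$ shows that Corollary 1(ii) fails in every dimension $n\ge2$. In those dimensions, a linear drift and a Lyapunov function are compatible with a finite mean settling time, but that mean must be discontinuous at the origin.

**Example 1:** The system
$$dx=-\tfrac12x^{1/3}dt+x^{2/3}dB$$
is Case 1 of Example 1 in [1], with $k=1/3$ and $\lambda=1/2$. Without noise, its settling time is $3|x_0|^{2/3}$. With noise, the estimate of [1] is $\frac94|x_0|^{2/3}$. By Theorem 1, no diffusion coefficient that admits a Lyapunov function can bring the constant below $\frac32$. By Theorem 2, planar systems with $|f(x)|\le\frac12|x|^{1/3}$ come arbitrarily close to $\frac32$.

## 5. Polytope-based criterion of finite-time stabilization by noise

We now ask which drifts satisfy Theorem 3 for some noise. Consider drifts of the form
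$$f(x)=\beta(x)\varphi(x),\qquad x\ne0.\tag{21}$$
Here $\varphi$ is continuous and homogeneous of degree one, and $\beta$ is continuous and positive off the origin. We assume that $|x|\beta(x)\to0$ and $\beta(x)\to\beta_0\in[0,\infty]$ as $x\to0$. Every continuous homogeneous drift of degree $k>0$ has this form, with $\beta=|x|^{k-1}$.

**Definition 2:** The field $\varphi$ satisfies the *vertex condition* if there is a convex polytope $Q$, with the origin in its interior, such that $u^T\varphi(v)<0$ for every vertex $v$ and every nonzero outer normal $u$ of $Q$ at $v$.

For linear fields, this is the standard test for a contractive polytope [11]. For nonlinear fields, it places no restriction on $\varphi$ away from finitely many rays.

**Theorem 4:** For the drift (21), the following statements are equivalent.

(a) The hypotheses of Theorem 3 hold for some continuous $g$ with $g(0)=0$.

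(b) $\beta_0=\infty$, and $\varphi$ satisfies the vertex condition.

(c) For some continuous $g$ with $g(0)=0$, there are a Lyapunov function $V$ and an admissible $K$ such that $\mathcal LV\le-K(V)$ off the origin.

If (b) holds and $\beta=|x|^{k-1}$ with $0<k<1$, then $g$ and $V$ can be chosen so that $\mathcal LV\le-cV^{(2+k)/3}$ and $\tau_{x_0}\le C|x_0|^{1-k}$ almost surely.

The proof uses noise tangent to the level sets of a function, as in the almost sure stability theory of Bardi and Cesaroni [10]. The next lemma constructs that function.

**Lemma 3:** Suppose that $\varphi$ satisfies the vertex condition. Then there are a function $M$, smooth and positive off the origin, and a continuous matrix field $g_0$, both homogeneous of degree one, such that off the origin
$$\nabla Mg_0=0,\qquad\nabla M\varphi+\tfrac12\mathrm{Tr}\{g_0^T\nabla^2Mg_0\}\le-c_1M\tag{22}$$
for some $c_1>0$.

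**Proof:** Write $Q=\{x:l_i(x)\le1\text{ for all }i\}$ with finitely many linear forms $l_i$. Let the $t_i$ be independent random variables with a smooth density supported in $[1-\delta,1+\delta]$. Consider the regularized maximum
$$M_\delta(x)=\mathrm E\max_it_il_i(x).$$

Each $v\in\partial Q$ has a neighbourhood on which, for all small $\delta$, only the indices in $I(v)=\{i:l_i(v)=1\}$ can attain the maximum. On that neighbourhood, $M_\delta$ is a smooth function of the positive numbers $l_i(x)$, $i\in I(v)$. Its gradient is a nonnegative combination of these $l_i$, with total weight at least $1-\delta$.

The vertex condition thus gives an open neighbourhood $O$ of the vertices on which $\nabla M_\delta\varphi\le-c$, uniformly for small $\delta$. Fix $\epsilon>0$, independent of $\delta$, so small that $M=M_\delta-\epsilon|x|$ is positive off the origin and $\nabla M\varphi<0$ on $O\cap\partial Q$.

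Cover $\partial Q\setminus O$ by finitely many of the above neighbourhoods, centred at points $v$ that are not vertices. Fix $\delta$ small enough for all of them. For each such $v$, there is $\xi\ne0$ with $l_i(\xi)=0$ for all $i\in I(v)$. On the neighbourhood of $v$, the function $M_\delta$ is constant along $\xi$. Also $\xi$ is not parallel to $x$, because $l_i(x)>0$. Hence $\xi^T\nabla^2M\xi<0$ there.

At every point of $\partial Q$, therefore, either $\nabla M\varphi<0$ or $\nabla^2M$ has a negative eigenvalue. Let $Z\ge0$ be the negative part of the symmetric matrix $\nabla^2M$, which is continuous off the origin. Put
$$g_0=C_2M^2\Big(I-\frac{x\nabla M}M\Big)Z.$$
Euler's identities $\nabla Mx=M$ and $\nabla^2Mx=0$ give $\nabla Mg_0=0$ and
$$\mathrm{Tr}\{g_0^T\nabla^2Mg_0\}=-C_2^2M^4\,\mathrm{Tr}\,Z^3.$$
For large $C_2$, compactness gives (22) on $\partial Q$, and homogeneity extends it to all $x\ne0$. $\blacksquare$

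**Proof of Theorem 4:** Statement (c) implies (a), with $U=V$ and $c_0=1$.

*(a) implies (b).* Corollary 1 gives $\beta_0=\infty$. Put $W=UF/(U+F)$, with $W(0)=0$. The map $(s,t)\mapsto st/(s+t)$ is concave on the positive quadrant and has positive partial derivatives. Hence $\mathcal LW<0$ off the origin. Also $0<W\le U\le C|x|^2$ for $0<|x|\le1$.

For small $\epsilon>0$, consider the compact set
$$\Sigma=\Big\{\frac x{W(x)+\epsilon}:|x|\le1\Big\},$$
and let $h(u)=\max_{v\in\Sigma}u^Tv$ for $|u|=1$. Testing at $x=\sqrt\epsilon\,u$ gives $h(u)\ge c/\sqrt\epsilon$. The points of $\Sigma$ that come from $|x|=1$ stay bounded as $\epsilon\to0$. We can thus fix $\epsilon$ so that every maximizer $v$, for every $u$, comes from a point $x$ with $0<|x|<1$.

At such a point, the nonnegative function $h(u)(W+\epsilon)-u^Tx$ vanishes. So $h(u)\nabla W(x)=u^T$ and $\nabla^2W(x)\ge0$. It follows that
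$$u^Tf(x)\le h(u)\,\mathcal LW(x)<0,$$
and therefore $u^T\varphi(v)<0$.

By compactness, there is $\delta\in(0,\min h)$ such that $u^T\varphi(v)<0$ whenever $|u|=1$, $v\in\Sigma$ and $u^Tv\ge h(u)-\delta$. Let $Q$ be the convex hull of a finite $\delta$-net in $\Sigma$. Its support function is at least $h-\delta>0$, so the origin is interior to $Q$. If $u$ is a unit outer normal at a vertex $v$, then $u^Tv\ge h(u)-\delta$. Thus the vertex condition holds.

*(b) implies (c).* Take $M$ and $g_0$ from Lemma 3, and put
$$b(s)=c_1s\min_{M(x)=s}\beta(x).$$
Then $b(s)/s\to\infty$ as $s\to0$. Choose positive numbers $s_j$, with $s_1\le1$ and $s_{j+1}\le s_j/16$, such that $b\ge25\cdot2^js_j$ on $J_j=[s_j/2,4s_j]$. Define
$$\psi(s)=\sqrt s+\sum_{j\ge1}2^{-j}\frac s{s+s_j}.$$
We have $\psi'>0$ and $\psi''\le-s^{-3/2}/4$ on $(0,\infty)$, and $b\psi'\ge1$ on each $J_j$.

Let $\omega$ be a continuous function with $0\le\omega(s)\le\sqrt8\,s^{3/4}$. Require that $\omega=0$ on each $[s_j,2s_j]$, and that $\omega=\sqrt8\,s^{3/4}$ outside $\bigcup_jJ_j$. Then
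$$-b\psi'+\tfrac12\omega^2\psi''\le-1\quad\text{on }(0,\infty).\tag{23}$$

Next we flatten $\psi$ at the origin, making use of the intervals where $\omega=0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\mu(s)=\sum_js_j^3\chi(s/s_j),\qquad G(s)=\int_0^s\mu(t)\psi'(t)\,dt.$$
The function $\mu$ is positive and nondecreasing on $(0,\infty)$, and $\omega\mu'=0$. Near zero, $\mu=O(s^3)$ and $\mu'=O(s^2)$, while $s\psi'$ and $s^2\psi''$ are bounded. Hence $G'=O(s^2)$ and $G''=O(s)$. So $V=G(M)$ is $C^2$, positive definite and radially unbounded.

Define $K$ by $K(G(s))=\mu(s)$. It is admissible, because $\int_0^{G(s)}dt/K(t)=\psi(s)$. Finally, take
$$g=\big[\sqrt\beta\,g_0,\ \omega(M)x/M\big],$$
which tends to zero at the origin. By (22), (23) and the identity $\omega\mu'=0$,
$$\mathcal LV\le-bG'+\tfrac12\omega^2G''=\mu\big(-b\psi'+\tfrac12\omega^2\psi''\big)\le-K(V).$$
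This proves (c).

For the last assertion, take $g=\sqrt\beta\,g_0$ instead. By (22), $M(x(t))$ has no martingale part, and $dM/dt\le-cM^k$ until the origin is reached. This gives the almost sure bound on $\tau_{x_0}$. The function $V=M^3$ is $C^2$ and satisfies $\mathcal LV\le-cV^{(2+k)/3}$. $\blacksquare$

## 6. Further examples

**Example 2:** Use polar coordinates $(r,\vartheta)$ in the plane, with unit vectors $e_r$ and $e_\vartheta$. Put $h=1+\frac12\cos3\vartheta$ and $d=\cos3\vartheta-\frac14$. Consider the system with one Brownian motion and coefficients
$$f=r^{1/2}\big(\cos3\vartheta-\tfrac12\big)e_r,\qquad g=2r^{3/4}d_+\Big(e_\vartheta-\frac{h'}he_r\Big).$$
Without noise, every solution that starts on the ray $\vartheta=0$ escapes to infinity.

For $M=rh$, we have $\nabla Mg=0$ and $\nabla^2M=-(4d/r)\,e_\vartheta e_\vartheta^T$. Hence
$$\mathcal LM=r^{1/2}\big[h\,(d-\tfrac14)-8d_+^3\big].$$
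The bracket is negative for $d<\frac14$. For $d\ge\frac14$, it is at most $\frac32(d-\frac14)-8d^3\le-\frac18$. Thus $V=M^3$ satisfies the classical criterion, and $\tau_{x_0}\le C|x_0|^{1/2}$ almost surely. The Itô interpretation matters here; see [14] for a negative result on almost sure stabilization by Stratonovich noise.

**Example 3:** If a linear field satisfies the vertex condition, then by linearity it points strictly inward on all of $\partial Q$, so its matrix is Hurwitz. Therefore no noise makes Theorem 3 applicable to the saddle $f(x)=|x|^{-1/2}(x_1,-x_2)$. This drift has the same degree as the unstable drift of Example 2.

**Example 4:** Nonzero solutions of $\dot x=-x\log(e+1/|x|)$ never reach the origin. By Theorem 4, a suitable noise makes this system satisfy Theorem 3. The logarithm may be replaced by any positive continuous factor that tends to infinity more slowly. By Corollary 1, it cannot be replaced by a factor that is bounded near the origin.

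## 7. Conclusion

For autonomous Itô systems with a $C^2$ Lyapunov function, a bound on the inward drift gives a lower bound on the worst-case mean settling time near the origin, whatever the noise. The constant is optimal in dimensions $n\ge2$. For drifts of the form (21), the criteria of [1] can be met by some noise exactly when $\beta$ tends to infinity at the origin and the vertex condition holds. We have not determined the optimal constant for $n=1$ and $k<1$. Time-dependent Lyapunov functions, as in [6] and [7], and a version of Theorem 4 for weighted homogeneous drifts are also left open.

## References

[1] X. Yu, J. Yin and S. Khoo. Generalized Lyapunov criteria on finite-time stability of stochastic nonlinear systems. *Automatica*, 107, 2019. arXiv:1810.07927.

[2] S. P. Bhat and D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.*, 38:751–766, 2000.

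[3] W. Chen and L. C. Jiao. Finite-time stability theorem of stochastic nonlinear systems. *Automatica*, 46:2105–2108, 2010.

[4] J. Yin, S. Khoo, Z. Man and X. Yu. Finite-time stability and instability of stochastic nonlinear systems. *Automatica*, 47:2671–2677, 2011.

[5] J. Yin and S. Khoo. Continuous finite-time state feedback stabilizers for some nonlinear stochastic systems. *Int. J. Robust Nonlinear Control*, 25, 2015.

[6] X. Yu, J. Yin and S. Khoo. New Lyapunov conditions of stochastic finite-time stability and instability of nonlinear time-varying SDEs. *Int. J. Control*, 94, 2021.

[7] W. Zhang and L. Yao. Improved finite-time stability and instability theorems for stochastic nonlinear systems. arXiv:2207.11642, 2022.

[8] X. Peng and S. Zhou. Finite-time stochastic control for complex dynamical systems: The estimate for control time and energy consumption. arXiv:2307.07939, 2023.

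[9] R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd edition. Springer, 2012.

[10] M. Bardi and A. Cesaroni. Almost sure stabilizability of controlled degenerate diffusions. *SIAM J. Control Optim.*, 44:75–98, 2005.

[11] F. Blanchini. Set invariance in control. *Automatica*, 35:1747–1767, 1999.

[12] O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.*, 76:265–288, 1997.

[13] P. Vallois. Le problème de Skorokhod sur $\mathrm R$: une approche avec le temps local. In *Séminaire de Probabilités XVII*. Springer, 1983.

[14] Y. Nishimura, K. Tanaka and Y. Wakasa. Almost sure asymptotic stabilization problems for deterministic affine systems by adding one-dimensional Wiener processes. *Trans. SICE*, 49:432–439, 2013.
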